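# Age of Information in Energy-Harvesting Random Access with Probing: The Exact Energy Threshold and a Dense-Network Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Age of Information (AoI) of $n$ energy-harvesting nodes that probe a collision channel before transmitting, under the AUC, RUC and SAFC mechanisms of Li, Zhao and Yang. Their AoI theorem rests on independence approximations; we analyze the coupled network itself. For every $n\ge2$, we find the harvesting rate that separates the energy-constrained and energy-sufficient regimes, and the exact AoI above it. Below it, we let $n\to\infty$ with the total harvesting rate fixed, the probing probability $q$ satisfying $nq\to\infty$, and, for AUC, a fallback probability $O(q)$. The normalized AoI converges to an explicit value when a scalar energy-balance equation has one root. Otherwise its limit points lie between the values at the roots. For RUC and SAFC, the root is unique whenever a packet costs at most seven probes. For SAFC, the earlier formula underestimates the limit by a factor that grows exponentially with the total harvesting rate.

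## I. Introduction

In a random access network powered by energy harvesting (EH), a collision costs both a channel use and the energy needed for the next attempt. A short probe sent before the data reduces this cost. It also couples the batteries, because what a node spends depends on which other nodes can afford to probe. This coupling makes the Age of Information (AoI) hard to analyze.

For EH random access without probing, the AoI has been studied through stochastic geometry [2] and through Markov models of slotted ALOHA [3]. Without energy constraints, large-network limits are known for age-threshold ALOHA [4] and its version with a probing mini-slot [5], and fluid limits have been applied to AoI in [6].

The closest work is by Li, Zhao and Yang [1], who introduced the model used here. Their Theorem 1 gives one AoI formula for the energy-constrained regime (ECR) and one for the energy-sufficient regime (ESR). The derivation treats different batteries as independent, treats successive transmission intervals as independent, and counts recharging time only after data transmissions. Such steps need justification, since decoupling can fail in steady state even when its fixed point is unique [9].

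Our contributions are the following.

- For every $n\ge 2$, we determine the threshold between the two regimes and the AoI in the ESR. This confirms the ESR formula of [1] for AUC and SAFC and corrects it for RUC.
- In the ECR, we determine the AoI as $n\to\infty$ with fixed total harvesting rate, $nq\to\infty$ and, for AUC, fallback probability $O(q)$. The answer is an exact limit when the energy-balance equation has one root, and a two-sided bound otherwise.
- We derive closed forms for RUC, for SAFC, and for AUC with small access probabilities. They show that the ECR formula of [1] can be wrong by an arbitrarily large factor.

The proof separates fast contention from slow recharging, as in [7], [8]. It uses Lipschitz contraction in the sense of [11], and a Lyapunov function modeled on the classical quadratic functional for the Cooke–Yorke equation [10]. The main new step is a monotonicity estimate, Lemma 2, which makes this function decrease even under AUC.

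## II. System Model

### A. Network Configuration

There are $n\ge2$ nodes and one access point, and time runs in rounds. Node $j$ has an unbounded battery with level $B_j(t)$. A probe costs one energy unit and a packet costs an integer $M\ge1$. Put $K=M+1$. A node is *active* if $B_j(t)\ge K$, and only active nodes spend energy.

In round $t$, node $j$ harvests $A_j(t)\sim\mathrm{Bernoulli}(\xi)$ units, where $0<\xi<1$. These are usable from round $t+1$.

### B. Transmission Protocols

In each round, node $j$ tosses a probe coin $I_j(t)$ with bias $q\in(0,1]$ and a fallback coin with bias $\eta\in[0,1]$. All coins and arrivals are independent. An active node probes if its probe coin is on. If exactly one node probes, it alone transmits. Otherwise one of the following rules of [1] applies.

- *All-active nodes competition (AUC):* every active node whose fallback coin is on transmits.
- *Reserved nodes competition (RUC):* every node that probed and whose fallback coin is on transmits.
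- *Strict avoid free competition (SAFC):* nobody transmits. This is the case $\eta=0$ of either rule above.

A packet is delivered if it is the only one sent in its round.

### C. Performance Metric

The age $\Delta_j(t)$ equals one in the round after a delivery by node $j$, and otherwise grows by one per round. We study

$$\bar\Delta=\frac1n\sum_{j=1}^n\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Delta_j(t).$$

## III. Analysis

### A. Unified Analysis

Let $N(t)$ be the number of active nodes, and let $P_p(k)=kp(1-p)^{k-1}$. Given $N(t)=k$, the mean number of probes is $h(k)=kq$. The other mean counts follow directly from the rules, and all vanish at $k=0$.

| Mean number of | AUC | RUC |
|---|---|---|
| transmissions, $f(k)$ | $P_q(k)+k\eta(1-P_q(k))$ | $(1-\eta)P_q(k)+\eta kq$ |
| deliveries, $s(k)$ | $P_q(k)+(1-P_q(k))P_\eta(k)$ | $(1-\eta)P_q(k)+P_{q\eta}(k)$ |
| transmissions by non-probers, $v(k)$ | $k\eta(1-q)(1-P_q(k-1))$ | $0$ |
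| deliveries by non-probers, $r(k)$ | $(1-q)(1-P_q(k-1))P_\eta(k)$ | $0$ |

The RUC expression for $s(k)$ appears in [5]. Each of $k\ge1$ active nodes spends on average

$$\gamma(k)=q+Mf(k)/k\in[q,K].$$

**Lemma 1.** *Let $n\ge2$, with arbitrary initial battery levels.*

1. *(ESR) If $\xi>\gamma(n)$, then almost surely all nodes are active from some round onward.*
2. *(ECR) If $\xi<\gamma(n)$, then the battery vector reaches $(M,\dots,M)$ in finite mean time from every state. In particular, it has a unique stationary distribution.*

*Proof:* See Appendix A. ∎

The regime condition in [1] involves an unknown activity probability $p_{\rm a}$. Lemma 1 shows that the true threshold is the one obtained by setting $p_{\rm a}=1$.

In the stationary ECR network, let $R$ be the number of rounds from round $0$ up to and including the next delivery by node 1. Between two deliveries, the age and this residual time take the same values in opposite order. The ergodic theorem and symmetry therefore give, almost surely,

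$$\bar\Delta=\mathbb E[R].\tag{1}$$

To evaluate (1), we first describe the contention when nodes become active at a constant rate $g\ge0$. Let $U(k)$ be the random number of nodes, out of $k$ active ones, that spend nothing in a round. The *contention chain* is

$$X_{t+1}=U(X_t)+\mathrm{Poisson}(g),$$

with transition operator $\Pi_g$.

Since $U(k)$ is at most a $\mathrm{Bin}(k,1-q)$ variable and state $0$ is accessible, this chain has a unique stationary law $\mu_g$, stochastically dominated by $\mathrm{Poisson}(g/q)$. Write $\bar\varphi(g)=\sum_k\mu_g(k)\varphi(k)$. Flow balance gives

$$\bar h(g)+\bar v(g)=g.\tag{2}$$

**Lemma 2.** *For all three mechanisms, all $q,\eta,g$, and every Lipschitz function $\varphi$ on $\mathbb Z_+$,*

$$\mathrm{Lip}(\Pi_g\varphi)\le\Big(1-\frac q{122}\Big)\mathrm{Lip}(\varphi),\qquad \mathrm{Lip}(\bar\varphi)\le\frac{122}{q}\,\mathrm{Lip}(\varphi).\tag{3}$$

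*Moreover, for $g'>g$,*

$$0\le\bar h(g')-\bar h(g)\le2(g'-g).\tag{4}$$

*Proof:* See Appendix B. ∎

We now specify the limit. The parameters $q$ and $\eta$ may depend on $n$.

**Dense scaling.** *The cost $M$ and the total harvesting rate $\lambda=n\xi$ are fixed, and $nq\to\infty$. For AUC, $\eta/q$ is bounded. The functions $\bar h,\bar f,\bar s,\bar v,\bar r$ converge on $[0,\lambda]$, and their limits are denoted by the same symbols.*

Every fixed pair $(q,\eta)$ qualifies. Because $\gamma(n)\ge q>\xi$ for large $n$, the network is then in the ECR. Below, $C$ and $c$ are positive constants depending only on $M$, $\lambda$ and the bound on $\eta/q$.

The convergence requirement always holds along a subsequence. Indeed, $P_p(k+1)-P_p(k)=p[(1-p)^k-P_p(k)]$ has modulus at most $\min\{p,C/k\}$. Hence $h,f,s,v,r$ are $Cq$-Lipschitz, and their averages are $C$-Lipschitz by (3). In particular, the convergence is uniform.

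Let $\mathcal G$ be the set of roots $g\in(0,\lambda]$ of the *energy-balance equation*

$$\bar h(g)+M\bar f(g)=\lambda.\tag{5}$$

The left side is continuous, vanishes at $0$, and is at least $g$ by (2). So $\mathcal G$ is nonempty. Let $Y_i(t)=\xi\cdot\#\{j:B_j(t)=i\}$.

**Lemma 3.** *Under the dense scaling, every subsequence has a further subsequence along which the stationary process $(Y_0,\dots,Y_M)(\lfloor\tau/\xi\rfloor)$, $\tau\ge0$, converges in law to the constant path*

$$y=\big(\bar f(g)-\bar v(g),\ \bar f(g),\dots,\bar f(g),\ g\big),\tag{6}$$

*where $g$ is a random element of $\mathcal G$.*

*Proof:* See Appendix C. ∎

**Lemma 4.** *Along such a subsequence, $\xi\,\mathbb E[R]\to\mathbb E[\Phi(g)]$, where*

$$\Phi(g)=\frac{\lambda+\bar r(g)}{\bar s(g)}-\frac{M\big(2g+(M-1)\bar f(g)\big)}{2\lambda}.\tag{7}$$

*Proof:* See Appendix D. ∎

The last fraction in (7) is the mean battery level under (6). The lemmas combine into the main result.

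**Theorem 1.** *The following hold for each of AUC, RUC and SAFC.*

1. *For every $n\ge2$, if $\xi>\gamma(n)$, then almost surely*

$$\bar\Delta=n/s(n).\tag{8}$$

2. *Under the dense scaling, for every $M\ge1$ and $\lambda>0$,*

$$\inf_{g\in\mathcal G}\Phi(g)\le\liminf_{n\to\infty}\xi\bar\Delta\le\limsup_{n\to\infty}\xi\bar\Delta\le\sup_{g\in\mathcal G}\Phi(g).\tag{9}$$

*In particular, if (5) has a single root $g^*$, then $\xi\bar\Delta\to\Phi(g^*)$.*

*Proof:* In part 1, Lemma 1 shows that the deliveries of a node eventually coincide with those of an always-active network driven by the same coins. These form a Bernoulli process of rate $s(n)/n$, whose average age is $n/s(n)$. Part 2 follows from (1) and Lemmas 3 and 4. ∎

### B. Case Studies

#### 1) AUC

For fixed $(q,\eta)$, formula (7) requires only the stationary law of the one-dimensional contention chain. For small access probabilities it has a closed form.

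**Corollary 1.** *Under AUC, fix $M$ and $\lambda=n\xi$, and let $q\to0$, $nq\to\infty$ and $\eta/q\to\beta<\infty$. Put $\nu(x)=\beta x(1-xe^{-x})$. If*

$$x+M\big(xe^{-x}+\nu(x)\big)=\lambda\tag{10}$$

*has a single root $x>0$, then*

$$\xi\bar\Delta\to\frac{\lambda+\nu(x)e^{-\beta x}}{xe^{-x}+\nu(x)e^{-\beta x}}-\frac{M\big(2x+(M-1)xe^{-x}+(M+1)\nu(x)\big)}{2\lambda}.$$

*The root is unique for every $\lambda$ if $M\le7$ or $\beta\ge1/4$.*

*Proof:* Let $X\sim\mu_g$ with $g\le\lambda$. The number of spenders in one step has bounded second moment. The law of total variance and (3) thus give

$$\mathrm{Var}\,X\le(1-q/122)^2\,\mathrm{Var}\,X+C,$$

so $\mathrm{Var}(qX)\to0$. If $q\mathbb EX\to x$ along a subsequence, then

$$(\bar h,\bar v,\bar f,\bar r,\bar s)\to\big(x,\ \nu,\ xe^{-x}+\nu,\ \nu e^{-\beta x},\ xe^{-x}+\nu e^{-\beta x}\big).$$

By (2), $x+\nu(x)=g$. This determines $x$, because $\nu'(x)=\beta(1-x(2-x)e^{-x})\ge0$. Hence the dense scaling holds, and Theorem 1 gives the formula.

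The left side of (10) has derivative $1+M[(1-x)e^{-x}+\nu'(x)]$. The term $(1-x)e^{-x}$ is at least $-e^{-2}$. It is negative only for $x>1$, where $\nu'\ge\beta(1-1/e)$. Uniqueness follows from $7<e^2$ and $(1-1/e)/4>e^{-2}$. ∎

#### 2) RUC

Here the limit does not depend on $q$.

**Corollary 2.** *Under RUC, fix $M$, $\eta$ and $\lambda=n\xi$, and let $nq\to\infty$. Put $\theta(g)=\eta+(1-\eta)e^{-g}$. If $g(1+M\theta(g))=\lambda$ has a single root $g>0$, then*

$$\xi\bar\Delta\to\frac{1+M\theta(g)}{(1-\eta)e^{-g}+\eta e^{-\eta g}}-\frac{M\big(2+(M-1)\theta(g)\big)}{2\big(1+M\theta(g)\big)}.$$

*The root is unique for every $\lambda$ if $M\le7$ or $\eta\ge1/8$.*

*Proof:* Now $U(k)\sim\mathrm{Bin}(k,1-q)$, so $\mu_g=\mathrm{Poisson}(g/q)$. Hence $\bar h=g$, $\bar f=g\theta$, $\bar v=\bar r=0$ and $\bar s=g[(1-\eta)e^{-g}+\eta e^{-\eta g}]$. The derivative of $g(1+M\theta)$ is at least $1+M\eta-M(1-\eta)e^{-2}$, which is positive in both stated cases. ∎

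#### 3) SAFC

Setting $\eta=0$ gives the simplest formula.

**Corollary 3.** *Under SAFC, fix $M$ and $\lambda=n\xi$, and let $nq\to\infty$. If $g+Mge^{-g}=\lambda$ has a single root $g>0$, as it does whenever $M\le7$, then*

$$\xi\bar\Delta\to e^g+\frac{M(M+1)}{2(M+e^g)}.\tag{11}$$

**Remark 1.** In the notation of [1], SAFC has $p_{\rm s}=1$, and Lemma 3 of that paper gives $\mathbb E[T_E^2]+\mathbb E[T_E]\le(M+2)\mathbb E[T_E]/\xi$. Its ECR formula is therefore at most $1/p_{\rm T}+(M+2)/(2\xi)$. Energy balance gives $p_{\rm a}q\le\xi$, so $p_{\rm T}\ge q(1-\xi)^{n-1}$.

Under the dense scaling, that formula thus predicts $\xi\bar\Delta\le(M+2)/2+o(1)$ for every $\lambda$. But the right side of (11) equals $(M+2)/2$ at $g=0$ and is strictly increasing, and every root satisfies $g\ge\lambda-M/e$. By (9), the prediction is too small for every $\lambda>0$, and

$$\liminf_{n\to\infty}\xi\bar\Delta\ge e^{\lambda-M/e},$$

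whether or not the root is unique. The missing effect is that a failed probe can itself make a node inactive.

In the ESR, (8) agrees with [1] for AUC and SAFC but not for RUC. For example, RUC with $\eta=1$ has $s(n)=P_q(n)$, whereas [1, Theorem 1] uses $P_q(n)(2-P_q(n))$.

## IV. Numerical Results

We evaluate the formulas at $M=7$, the value used in [1]. No simulation is involved. Corollary 3 gives the following limits for SAFC. In every column, the prediction of [1, Theorem 1] for $\xi\bar\Delta$ is at most $4.5$.

| $g$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| $\lambda$ | 1.613 | 2.623 | 3.575 | 3.895 | 4.513 |
| $\lim\xi\bar\Delta$ | 4.66 | 4.89 | 5.60 | 9.33 | 55.05 |
| $\lim\bar\Delta/n$ | 2.89 | 1.86 | 1.57 | 2.40 | 12.20 |

For AUC with $\beta=1$ and $\lambda=8$, the root of (10) is $x=1$, and $\bar\Delta/n$ tends to about $1.21$.

The values $1.57$ and $1.21$ are below anything these mechanisms achieve in the ESR. Indeed, AUC and SAFC have $s(n)\le1-(1-1/e)^2+o(1)$. For RUC, put $x=(n-1)q$ and $w=\eta x$; then

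$$\tfrac{n-1}{n}s(n)\le(x-w)e^{-x}+we^{-w}\le(e^{-1}+w)e^{-w}\le e^{1/e-1}.$$

By (8), every ESR design has $\bar\Delta\ge(1.66+o(1))n$. Scarce energy can therefore improve freshness, because recharging spaces out the updates of each node.

## V. Conclusion

We determined the energy threshold and the ESR age for every network size. We also determined the ECR age under the dense scaling, exactly when (5) has one root and within bounds otherwise. The ECR result is asymptotic and comes without a convergence rate. It does not cover bounded $nq$, or AUC with unbounded $\eta/q$. The critical case $\xi=\gamma(n)$ and the selection among several roots of (5) also remain open.

## Appendix A: Proof of Lemma 1

**The case $\xi>\gamma(n)$.** Here $q<1$. While all nodes are active, each battery is a random walk with positive drift. So there is a level $b$ such that, if all batteries are at least $b$, all nodes stay active forever with probability at least $1/2$.

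From any state, with probability bounded below, a round has the following form: every node harvests, only a richest node may spend, and it spends at most $n-1$ units. Except under AUC with $\eta=1$, the coins can be such that nobody spends. In the exceptional case, let only a richest node have its probe coin on. It spends at most $K$, and

$$n>n\gamma(n)\ge KP_q(n)+Mn(1-P_q(n))\ge K.$$

Each such round raises the total energy by at least one. After $n(b+K)$ of them, a richest node always holds at least $b+K$. After $b$ more, every node holds at least $b$. The probability that all nodes are eventually active forever is thus bounded below uniformly in the state. By Lévy's zero–one law it equals one.

**The case $\delta:=\gamma(n)-\xi>0$.** Set $\gamma(0)=\gamma(n)$ and write $B_j(t)=D(t)+\Lambda_j(t)+m_j(t)$, where

$$D(t)=\sum_{u<t}\big(\xi-\gamma(N(u))\big),\qquad \Lambda_j(t)=B_j(0)+\sum_{u<t}\gamma(N(u))\mathbf 1\{B_j(u)\le M\}.$$

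Each $m_j$ is a martingale with bounded increments. Fix $T$ and put $m^*=\max_{j,\,t\le T}|m_j(t)|$. By Doob's inequality, $\mathbb Em^*=O(\sqrt T)$ uniformly in the initial state.

With $\kappa=nK/q$, we claim that

$$D(T)\le-\frac{\delta T}{1+\kappa}+3m^*+4K.\tag{12}$$

If no node is inactive before $T$, then $D(T)=-\delta T$. Otherwise let $t_*<T$ be the last round with an inactive node, say $j$. Then $\Lambda_j(t_*)\le M-D(t_*)+m^*$.

If node $i$ is inactive for the last time in round $t_i\le t_*$, then $B_i(t_i)-B_j(t_i)\le M$. Hence

$$\Lambda_i(T)\le\Lambda_i(t_i)+K\le\Lambda_j(t_*)+2m^*+2K\le-D(t_*)+3m^*+3K.$$

Each inactive round adds at least $q$ to $\Lambda_i$. The number of rounds before $T$ with $N<n$ is therefore at most $n/q$ times the last expression. This gives

$$D(t_*)\le-\delta t_*+\kappa\big(-D(t_*)+3m^*+3K\big).$$

Together with $D(T)-D(t_*)\le-\delta(T-t_*)+K$, this proves (12).

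Now suppose $\max_jB_j(0)\ge(2K+1)(T+1)$. A node starting below $K(T+1)$ cannot overtake the initially richest node by time $T$, and all other nodes stay active. Thus

$$\max_jB_j(T)\le\max_jB_j(0)+D(T)+m^*.$$

For large $T$, (12) gives the maximum a $T$-step drift of at most $-1$ outside a finite set. By Foster's criterion, that set has finite mean hitting and return times.

Finally, $(M,\dots,M)$ is accessible from every state. Let all active nodes probe without arrivals until none is active, and then give arrivals only to nodes below level $M$. The claim follows. ∎

## Appendix B: Proof of Lemma 2

Put $\nabla\varphi(k)=\varphi(k+1)-\varphi(k)$ and

$$W(k,i)=\mathbb P(U(k+1)>i)-\mathbb P(U(k)>i).$$

Summation by parts gives $\nabla\Pi_g\varphi=\mathcal T\nabla\varphi$, where

$$\mathcal T\psi(k)=\sum_{i\ge0}W(k,i)\,\mathbb E\,\psi(i+\mathrm{Poisson}(g)).$$

Under RUC and SAFC, $U(k)$ has the same law as under AUC with $\eta=0$, so it suffices to treat AUC. Let $\rho=(1-q)(1-\eta)$. We show that, for every $k$,

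$$\sum_iW(k,i)^+\le\alpha_+:=\rho+\frac\eta2,\qquad\sum_iW(k,i)^-\le\alpha_-:=\frac{30\eta}{61}.\tag{13}$$

If $q=1$ then $W=0$, and the row $k=0$ has the single entry $\rho$. So assume $q<1$ and $k\ge1$.

**The negative part.** Let $p_j=\mathbb P(\mathrm{Bin}(k,q)=j)$. Let $b_m$ and $F_m$ be the mass and distribution functions of $\mathrm{Bin}(m,1-\eta)$. Condition on the number $j$ of probers among the first $k$ nodes, and on whether the added node probes. This gives

$$\begin{aligned}W(k,i)={}&(1-q)\Big[(1-\eta)\sum_{j\ne1}p_jb_{k-j}(i)+p_1\mathbf 1\{i=k-1\}\Big]\\&+qp_0F_k(i)\mathbf 1\{i\le k-1\}-qp_1F_{k-1}(i)\mathbf 1\{i\le k-2\}.\end{aligned}$$

Only entries with $i\le k-2$ can be negative. For these,

$$F_k(i)=F_{k-1}(i)-(1-\eta)b_{k-1}(i),\qquad b_k(i)b_{k-2}(i)\ge\frac{k}{2(k-1)}\,b_{k-1}(i)^2.$$

Since $p_2=p_0\binom k2q^2/(1-q)^2$, the arithmetic–geometric mean inequality yields

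$$(1-q)\big[p_0b_k(i)+p_2b_{k-2}(i)\big]\ge kqp_0b_{k-1}(i)\ge qp_0b_{k-1}(i).$$

Hence $W(k,i)\ge-q(p_1-p_0)F_{k-1}(i)$. Also $\sum_{i\le k-2}F_{k-1}(i)=(k-1)\eta$. So the negative mass of row $k$ is at most $\eta d_k^+$, where

$$d_k=q(k-1)(p_1-p_0).$$

Clearly $d_1=0$. For $k\ge2$, put $m=k-1$, $x=mq$ and $w=(m+2)q/3$, so that $d_k=(1-q)^mx(3w-1)$.

Keep five terms of the series of $(1-q)^{-m}$, and use $m+1\ge\frac23(m+2)$ and $(m+1)(m+3)\ge\frac89(m+2)^2$. Since $x\le3w$, we obtain

$$\begin{aligned}(1-q)^{-m}&\ge1+x(1+w+w^2+w^3)\\&\ge x\Big[2(3w-1)+\frac1{3w}+(w-1)^2(w+3)\Big].\end{aligned}$$

The term $1/(3w)$ is at least $(3w-1)/30$ for $w\le2$, and so is $(w-1)^2(w+3)$ for $w\ge2$. Therefore $d_k\le30/61$.

**The positive part.** We have $\mathbb EU(k)=\rho k+\eta k(k-1)q(1-q)^{k-1}$. So row $k$ sums to $\rho+\eta\sigma_k$, where $\sigma_k=p_1(2-(k+1)q)$. Its positive mass is at most $\rho+\eta\max\{\sigma_k,\sigma_k+d_k\}$.

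Here $\sigma_k+d_k=(k+1)q(1-q)^k\le1/2$. Also $\sigma_k\le1/2$, because

$$(1-q)^{1-k}-2kq(2-(k+1)q)\ge1-(3k+1)q+\tfrac12k(5k+3)q^2,$$

and this quadratic in $q$ has discriminant $1-k^2\le0$. This proves (13).

**Conclusion.** The first bound in (3) follows from

$$1-\alpha_+-\alpha_-=q(1-\eta)+\eta/122\ge q/122.$$

It implies

$$|\Pi_g^t\varphi(k)-\bar\varphi(g)|\le\mathrm{Lip}(\varphi)(1-q/122)^t(k+g/q).\tag{14}$$

Thus $V=\sum_{t\ge0}(\Pi_g^t\varphi-\bar\varphi(g))$ is well defined. It satisfies $V-\Pi_gV=\varphi-\bar\varphi(g)$ and $\nabla V=\sum_t\mathcal T^t\nabla\varphi$.

For $g'>g$, the operator $\Pi_{g'}$ adds an independent $\mathrm{Poisson}(g'-g)$ variable to a step of $\Pi_g$. Hence

$$\bar\varphi(g')-\bar\varphi(g)=\mu_{g'}(\Pi_{g'}V-\Pi_gV)\in(g'-g)\,[\inf\nabla V,\ \sup\nabla V].$$

This gives the second bound in (3).

For $\varphi=h$, the function $\nabla V$ is the limit of the iteration $\psi\mapsto q+\mathcal T\psi$ started at $0$. By (13) and $\alpha_-\le1-\alpha_+$, this map preserves the set $0\le\psi\le q/(1-\alpha_+)$. Since $1-\alpha_+=q(1-\eta)+\eta/2\ge q/2$, we obtain (4). ∎

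## Appendix C: Proof of Lemma 3

Work with the stationary network on $t\in\mathbb Z$, and let $\mathcal F_t$ be its history at the start of round $t$. Put $G=Y_M$ and $\varepsilon=\xi/q$. Then $\varepsilon\to0$, and we assume $\varepsilon\le1/4$.

**Step 1: Domination.** Define the independent stationary queues

$$Q_j(t+1)=(Q_j(t)-I_j(t))^++A_j(t).\tag{15}$$

The excess $(B_j-M)^+$ satisfies (15) with "$\le$". The recursion is monotone, and two of its solutions merge once the larger one empties. Starting in the remote past therefore gives $(B_j-M)^+\le Q_j$.

The birth–death equations give $\mathbb P(Q_j\ge k)\le\varepsilon^k$. In particular, $\mathbb EN\le\lambda/q$ and $\mathbb E(qN)^2\le C$.

An active node spends only if its probe coin, or under AUC its fallback coin, is on. This has probability at most $Cq$. So the number of spenders in a round has bounded second moment.

Call a spender *irregular* if its level exceeds $K$ or it harvests in the same round. The number $J(t)$ of irregular spenders satisfies

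$$\mathbb EJ(t)\le Cq(n\varepsilon^2+\xi n\varepsilon)\le C\varepsilon.\tag{16}$$

Every spending has one of five outcomes $o$.

| Outcome $o$ | Mean count $\varphi_o$ | Next level, if regular |
|---|---|---|
| probe only | $h+v-f$ | $M$ |
| data only, lost | $v-r$ | $1$ |
| data only, delivered | $r$ | $1$ |
| probe and data, lost | $f-v-s+r$ | $0$ |
| probe and data, delivered | $s-r$ | $0$ |

**Step 2: Averaging.** The count $N(t+1)$ is the sum of $U(N(t))$, a conditionally independent $\mathrm{Bin}(G(t)/\xi,\xi)$ number of activations, and at most $J(t)$ further nodes. The binomial law is within Wasserstein distance $\lambda\xi$ of $\mathrm{Poisson}(G(t))$. So, for Lipschitz $\psi$,

$$\big|\mathbb E[\psi(N(t+1))|\mathcal F_t]-\Pi_g\psi(N(t))\big|\le\mathrm{Lip}(\psi)\big(|G(t)-g|+\lambda\xi+\mathbb E[J(t)|\mathcal F_t]\big).$$

Apply this at times $t+u$, $0\le u<\ell$, with $g=G(t)$ and $\psi=\Pi_g^{\ell-1-u}\varphi_o$, and telescope. Using $\mathrm{Lip}(\varphi_o)\le Cq$ and $\mathbb E|G(t+u)-G(t)|\le C\xi u$, together with (3), (14) and (16), we get

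$$\mathbb E\big|\mathbb E[\varphi_o(N(t+\ell))|\mathcal F_t]-\bar\varphi_o(G(t))\big|\le C\big(\xi\ell+\varepsilon+e^{-q\ell/122}\big).$$

Here $\bar\varphi_o$ is taken at the current $(q,\eta)$. It converges uniformly to its limit. Choose $\ell=\lceil(q\xi)^{-1/2}\rceil$, so that the right side tends to zero.

Let $Z_o(t)$ count the outcomes of type $o$ in round $t$. The variables $Z_o(t+\ell)-\mathbb E[Z_o(t+\ell)|\mathcal F_t]$ have bounded second moments and are orthogonal at distances greater than $\ell$. Since $\xi\ell\to0$, for each $\tau$,

$$\xi\sum_{0\le t<\tau/\xi}\big[Z_o(t)-\bar\varphi_o(G(t))\big]\to0\quad\text{in }L^1.\tag{17}$$

**Step 3: The limit equation.** The number of nodes changing level in a round has bounded second moment. Hence $\mathbb E|Y(t+u)-Y(t)|^2\le C(\xi u)^2$, and the rescaled, linearly interpolated paths are tight by Kolmogorov's criterion.

Let $y(\tau)$ be a limit in law, and put $g=y_M$. The law of $y(\tau)$ does not depend on $\tau$. Also $\sum_iy_i=\lambda$, because $\xi\mathbb EN\to0$.

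The arrival martingales in the evolution of $Y$ have variance $O(\xi\tau)$. Combining this with (2), (16) and (17), and setting $y_{-1}=0$, gives

$$\dot y_i=y_{i-1}-y_i+\mathbf 1_{i=0}(\bar f-\bar v)+\mathbf 1_{i=1}\bar v+\mathbf 1_{i=M}(g-\bar f).\tag{18}$$

All rates here and below are evaluated at $g$.

**Step 4: Stationary solutions are constant.** Write $\dot h$ and $\dot v$ for the almost-everywhere time derivatives of the Lipschitz paths $\bar h(g(\tau))$ and $\bar v(g(\tau))$. Put

$$x_{-1}=\bar f+\dot v,\qquad x_0=y_0+\bar v,\qquad x_i=y_i\quad(1\le i<M).$$

For every $M\ge1$, equations (18) and (2) become

$$\dot x_i=x_{i-1}-x_i\quad(0\le i<M),\qquad\dot g=x_{M-1}-\bar f,\qquad\dot h=x_{M-1}-x_{-1}.$$

Define the bounded function

$$\mathcal V(y)=\frac12\sum_{i=0}^{M-1}x_i^2+\int_0^g\bar f\,d\bar h.$$

Almost everywhere,

$$\begin{aligned}\dot{\mathcal V}&=-\frac12\sum_{i=0}^{M-1}(x_i-x_{i-1})^2+\frac12\big(x_{-1}^2-x_{M-1}^2\big)+\bar f\,\dot h\\&=-\frac12\sum_{i=0}^{M-1}(x_i-x_{i-1})^2-\frac12\,\dot h\,(2\dot g-\dot h).\end{aligned}$$

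By (4), $\dot h$ lies between $0$ and $2\dot g$, so both terms are nonpositive. Since $\mathbb E\mathcal V(y(\tau))$ is constant, both vanish. Thus all the $x_i$ are equal and constant in time, and $\dot g=x_0-\bar f(g)$.

The bounded function $\int_0^g(x_0-\bar f(u))\,du$ of $y$ now has derivative $\dot g^2$ and constant mean. Hence $\dot g=0$ and $x_i=\bar f(g)$, which is (6). Finally, $\sum_iy_i=\lambda$ is equivalent to (5), by (2). ∎

## Appendix D: Proof of Lemma 4

We keep the notation of Appendix C.

**Step 1: A uniform tail bound.** Let $L=\lceil1/\xi\rceil$ and $m\ge1$. Divide the first $m(m+1)L$ rounds into $m$ equal periods. Call the last $L$ rounds of a period its *window*. The *relevant* coins are the probe coin and, under AUC, the fallback coin.

A window is *prepared* if node 1 satisfies two conditions.

- It has exactly $K$ arrivals in the window, in rounds $t_1<\dots<t_K$.
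- For each $i$, let $u_i>t_i$ be the first round in which one of its relevant coins is on. Then its probe coin is on at $u_i$, and $u_i\le t_{i+1}$, where $t_{K+1}$ is the last round of the window.

For large $n$, this has probability at least $c$. Indeed, exactly $K$ arrivals with all gaps $t_{i+1}-t_i\ge L/(3K)$ occur with probability bounded below. Moreover $qL\to\infty$, and a round with a relevant coin on has the probe coin on with conditional probability bounded below.

In a prepared window, node 1 is active in some round $t_i+1$. Otherwise it would keep all $K$ arrivals, a contradiction. It then probes at $u_i$.

Call the window *clear* if there are no $j\ne1$ and $i$ with $Q_j(u_i)\ge1$ and $I_j(u_i)=1$. In a prepared and clear window, node 1 probes alone and delivers.

Let $Q_j^\circ\le Q_j$ follow (15) but restart from zero at the beginning of each period. The events "prepared, and clear with respect to $Q^\circ$" are independent across periods. Each has probability at least $c(1-K\xi)^{n-1}\ge c'>0$.

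In a window, $Q_j$ differs from $Q_j^\circ$ only if it has been positive since the period began. For $k\ge1$,

$$\mathbb E\big[2^{Q_j(t+1)}\,\big|\,Q_j(t)=k\big]=2^k(1-q/2)(1+\xi)\le2^k(1-q/4).$$

Also $\mathbb E[2^{Q_j};Q_j\ge1]\le4\varepsilon$. So in a given round of a window, the probability that $Q_j\ne Q_j^\circ$ and $I_j=1$ is at most $4\varepsilon qe^{-qmL/4}\le4\xi e^{-m}$.

The rounds $u_i$ depend only on the inputs of node 1. A union bound over nodes, rounds $u_i$ and periods gives

$$\mathbb P\big(R>m(m+1)L\big)\le(1-c')^m+4K\lambda me^{-m}.\tag{19}$$

**Step 2: Nodes still waiting for a delivery.** Call a node *waiting* in round $t\ge0$ if it has not delivered in rounds $0,\dots,t-1$. A tilde denotes a count restricted to waiting nodes. By symmetry,

$$\mathbb P(R>t)=\frac1\lambda\,\mathbb E\sum_{i=0}^M\tilde Y_i(t)+O(\varepsilon).\tag{20}$$

The rescaled paths of $\tilde Y$ are tight, as in Appendix C. Let $(y,\tilde y)$ be any joint limit.

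Let $H_o(t)$ count the nodes that are at level $M$ in round $t$, harvest in that round, and whose next spending has outcome $o$. Given $\mathcal F_t$, the nodes at level $M$ have exchangeable futures. With the convention $0/0=0$,

$$\mathbb E[\tilde H_o(t)|\mathcal F_t]=\frac{\tilde Y_M(t)}{Y_M(t)}\,\mathbb E[H_o(t)|\mathcal F_t].\tag{21}$$

Every spending is either the first after an activation or follows an irregular spending by the same node. Hence

$$\Big|\sum_{0\le t<T}\big(H_o(t)-Z_o(t)\big)\Big|\le N(0)+N(T)+\sum_{0\le t<T}J(t),$$

and the same bound holds with tildes. For $T=\lceil\tau/\xi\rceil$, the mean of the right side is $o(1/\xi)$.

By (17) and Lemma 3, the nondecreasing processes $\xi\sum_{t<\tau/\xi}H_o(t)$ therefore converge to $\tau\bar\varphi_o(g)$, jointly with $(Y,\tilde Y)$ and locally uniformly. They are bounded in $L^2$, being at most $\xi$ times the number of arrivals. The ratio in (21) converges locally uniformly to the continuous path $\tilde y_M/g$, since $g>0$. Thus, for every bounded continuous $\chi$,

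$$\mathbb E\Big[\chi(G(0))\,\xi\sum_{0\le t<\tau/\xi}\tilde Z_o(t)\Big]\to\mathbb E\Big[\chi(g)\,\frac{\bar\varphi_o(g)}g\int_0^\tau\tilde y_M(u)\,du\Big].$$

Now count flows as in (18), omitting the two outcomes that deliver a packet. The conditional mean $z(\tau)=\mathbb E[\tilde y(\tau)\mid g]$ satisfies $z(0)=y$ and, with $z_{-1}=0$,

$$\dot z_i=z_{i-1}-z_i+\frac{z_M}g\Big[\mathbf 1_{i=0}(\bar f-\bar v-\bar s+\bar r)+\mathbf 1_{i=1}(\bar v-\bar r)+\mathbf 1_{i=M}(g-\bar f)\Big].\tag{22}$$

**Step 3: Integration.** By (19), (20) and dominated convergence,

$$\xi\,\mathbb E[R]\to\frac1\lambda\,\mathbb E\int_0^\infty\sum_iz_i(\tau)\,d\tau<\infty.\tag{23}$$

Sum (22) with weights $1$ and with weights $i$. Using (2) and (5), we get

$$\frac d{d\tau}\sum_iz_i=-\frac{\bar s}g\,z_M,\qquad\frac d{d\tau}\sum_iiz_i=\sum_iz_i-\frac{\lambda+\bar r}g\,z_M.$$

The total $\sum_iz_i$ is nonincreasing and almost surely integrable, so it tends to zero. The first identity then gives $\bar s>0$ and $\int_0^\infty z_M\,d\tau=\lambda g/\bar s$. The second gives

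$$\int_0^\infty\sum_iz_i\,d\tau=\frac{\lambda(\lambda+\bar r)}{\bar s}-\sum_iiy_i.$$

By (6), $\sum_iiy_i=Mg+\frac12M(M-1)\bar f$. The integral is therefore $\lambda\Phi(g)$, whichever joint limit was chosen, and (23) gives $\xi\,\mathbb E[R]\to\mathbb E[\Phi(g)]$. ∎
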